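\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{framework}[theorem]{Framework}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spro}[1]{\langle #1\rangle}

\title{Limits of loss-based learning rate adaptation for stochastic gradient descent: lower bounds and matching schedulers for quadratic optimization problems}
\author{Claude}
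\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rate schedulers that react to observed losses are meant to replace hand-tuned schedules. We determine how far this is possible for the last iterate of plain stochastic gradient descent (SGD) on quadratic problems whose sub-Gaussian data satisfy a source condition of unknown order $r>0$. All rates refer to the worst-case expected excess risk, without a known horizon and up to factors $n^{o(1)}$. A schedule tuned to $r$ has the rate $n^{-r/(r+1)}$. We consider schedulers which see only loss values, make boundedly many trial steps of controlled size per iteration, draw $O(n^b)$ fresh test samples in the $n$-th iteration, and evaluate each sample at boundedly many points from the last $O(n^\kappa)$ iterations. The decision rule is arbitrary. Among such schedulers with the rate $1/n$ on isotropic problems, the best exponent is $\min\{1,\frac{1+b+\kappa}{2}\}\frac{r}{r+1}$, and one explicit scheduler attains it for all $r$. With bounded budgets, as in the SGD methods of Dereich, Jentzen, and Riekert, the rate $1/n$ on isotropic problems thus costs half of the exponent for every $r$. All tuned exponents can be attained simultaneously if and only if $b+\kappa\ge1$. For $\kappa\le1/2$ we determine all attainable trade-offs between different orders $r$.
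\end{abstract}

\tableofcontents

\section{Introduction}

The speed of the stochastic gradient descent (SGD) method depends on the decay of its learning rates, and the best decay depends on properties of the problem that the user rarely knows. Dereich, Jentzen, and Riekert \cite{DJR} propose to avoid tuning by letting empirical values of the objective function drive the learning rate. For an isotropic quadratic loss they prove that SGD converges if its learning rate is lowered whenever a test loss increases. They also observe that tuned deterministic schedules are sometimes faster in their experiments.

In this work we ask whether a better use of the same observations can close this gap. For quadratic problems and bounded test budgets the answer is negative, whatever the decision rule (cf.\ Sections~\ref{sec:gauss} and~\ref{sec:lower}). We also construct schedulers that meet the lower bounds (cf.\ Sections~\ref{sec:alg} and~\ref{sec:upper}), and we find the budgets at which the gap disappears (cf.\ Section~\ref{sec:main}). Theorem~\ref{thm:intro} below collects the main conclusions. We first explain the objects that appear in it.

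A \emph{quadratic problem} consists of a dimension $d\in\N$, a symmetric matrix $A\in\R^{d\times d}$ with spectrum in $(0,1]$, and the law of an integrable sample $(X,Z)\in\R^d\times\R$. The loss and the objective function are
\begin{equation}\label{eq:loss}
\ell(\theta,X,Z)=\tfrac12\spro{\theta,A\theta}-\spro{\theta,AX}+Z
\qquad\text{and}\qquad L(\theta)=\E[\ell(\theta,X,Z)].
\end{equation}
The minimizer is $\vartheta=\E[X]$, and the excess risk is $\cE(\theta)=L(\theta)-L(\vartheta)=\frac12\spro{\theta-\vartheta,A(\theta-\vartheta)}$. Up to a constant factor, the loss in \cite[Theorem~1.1]{DJR} is the case $A=I$, $Z=\frac12\norm X^2$. For $r\in(0,\infty)$ let $\cQ_r$ be the class of quadratic problems which satisfy the \emph{source condition}
\begin{equation}\label{eq:source}
\E\bigl[\exp\bigl(\norm{A^{(1-r)/2}X}^2+Z^2\bigr)\bigr]\le3 .
\end{equation}
The larger $r$ is, the less weight the data have in directions of small curvature. Let $\cQ_\infty$ be the class of \emph{isotropic} problems, that is, those which satisfy \eqref{eq:source} with $A=I$. It is contained in every $\cQ_r$.

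A \emph{$(b,\kappa)$-scheduler} chooses the learning rates of an SGD process $(\Theta_n)_{n\in\N_0}$ with $\Theta_0=0$ from the loss values it has seen. In the $n$-th iteration it may make boundedly many trial steps with learning rates $O(1+\gamma_{n-1})$, where $\gamma_{n-1}$ is the previous learning rate. It may also draw $O(n^b)$ fresh test samples and evaluate each of them at boundedly many points from the last $O(n^\kappa)$ iterations. It sees the training losses, has unlimited memory, and may randomize. Framework~\ref{fw:scheduler} contains the formal description. The learning-rate-adaptive variants of plain SGD in \cite{DJR} are $(0,0)$-schedulers. The \emph{exponent} of a scheduler on $\cQ_r$, $r\in(0,\infty]$, is
\begin{equation}\label{eq:exponent}
\rho(r)=\sup\Bigl\{p\in\R\colon \sup_{n\in\N}\ \sup_{\text{problems in }\cQ_r} n^p\,\E[\cE(\Theta_n)]<\infty\Bigr\},
\qquad \sup\varnothing=-\infty .
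\end{equation}

\begin{theorem}[Limits of loss-based learning rate adaptation]\label{thm:intro}
Let $b\in[0,\infty)$, $\kappa\in[0,1]$, and fix a mini-batch size $M\in\N$. Below, $r$ ranges over $(0,\infty)$.
\begin{enumerate}
\item Every $(b,\kappa)$-scheduler satisfies $\rho(r)\le\frac r{r+1}$. For every $r$ there is a deterministic schedule with $\rho(r)=\frac r{r+1}$.
\item Every $(b,\kappa)$-scheduler with $\rho(\infty)\ge1$ satisfies for all $r$ that
\begin{equation}\label{eq:intro}
\rho(r)\le\min\Bigl\{1,\frac{1+b+\kappa}2\Bigr\}\frac r{r+1}.
\end{equation}
There is a $(b,\kappa)$-scheduler with $\rho(\infty)\ge1$ and equality in \eqref{eq:intro} for all $r$.
\item A $(b,\kappa)$-scheduler with $\rho(r)=\frac r{r+1}$ for all $r$ exists if and only if $b+\kappa\ge1$.
\item Assume $\kappa\le\frac12$ and let $f\colon(0,\infty)\to\R$. A $(b,\kappa)$-scheduler with $\rho(r)\ge f(r)$ for all $r$ exists if and only if there is $a\in[\frac12,1]$ such that for all $r$
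\begin{equation}
f(r)\le\min\Bigl\{a,\ \max\Bigl\{(1-a)r,\ \min\Bigl\{1,\frac{1+b+\max\{\kappa,2-2a\}}2\Bigr\}\frac r{r+1}\Bigr\}\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is derived in Section~\ref{sec:main} from the more general Theorem~\ref{thm:main}. For example, a $(0,0)$-scheduler with the rate $1/n$ on isotropic problems has at best the rate $n^{-1/4}$ on $\cQ_1$, where a tuned schedule has the rate $n^{-1/2}$. Item~(iii) says that, on the level of exponents, tuning becomes unnecessary exactly when the test batch size times the time span of a comparison reaches $n$. Corollary~\ref{cor:price} gives the smallest worst-case loss of exponent over all $r$. It is $1/4$ for deterministic schedules and $(\sqrt2-1)/2\approx0.207$ for $(0,0)$-schedulers.

The lower bound adds one direction of small curvature $\mu$ and initial risk of order $\mu^r$ to an isotropic Gaussian problem. This risk persists until the learning rates sum to about $1/\mu$. On the other hand, a scheduler that is fast on the isotropic problem has to keep this sum small there. While the sum is small, we can hide the additional direction in all reported losses by a small predictable shift of the samples. The main difficulty is that feedback could steer the iterates, either towards the minimizer or into configurations in which a comparison of losses has little noise. We show that in a sufficiently high, fixed dimension steering gains only an arbitrarily small power of $n$.

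The results have the following scope. They concern the last iterate of plain SGD, and say nothing about Adam, averaged iterates, reused validation sets, or rules that inspect gradients. The lower bounds are worst-case statements. The hard problem depends on $n$, has Gaussian data, and has independent Gaussian noise $Z$ in the loss values. For $\kappa>\frac12$ and $b+\kappa<1$ we do not obtain a full analogue of item~(iv), only the two bounds in Theorem~\ref{thm:main}.

We now turn to the literature. Rules that change the learning rate after a statistical diagnosis go back to \cite{Kesten,Pflug}; see also \cite{CheeToulis,PlakhovCruz}. The closest negative result known to us is due to Pesme, Dieuleveut, and Flammarion \cite{Pesme}. They show for quadratic problems that the sign of Pflug's statistic is asymptotically a fair coin after $O(\gamma^{-\alpha})$ steps, $\alpha<2$, with a small learning rate $\gamma$. To first order this statistic is a normalized sum of test loss differences between successive iterates. Their result concerns one test, while ours covers all decision rules based on the admitted observations and gives the resulting convergence rates. They also suggest monitoring the distance between distant iterates. Comparisons of distant iterates on common samples, combined with doubling and halving of the learning rate, are used in AutoSGD \cite{AutoSGD}, whose trial runs have unbounded length. Our scheduler builds on these ideas and on the discrepancy principle for inverse problems \cite{EHN}.

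Lower bounds for prescribed learning rates can be found in \cite{DGJ,Ge,JvW,KornowskiShamir}. In particular, Ge et al.\ \cite{Ge} show that, without a known horizon, the last iterate of least squares SGD loses almost a factor of the condition number infinitely often. The conflict between large and small curvatures behind that result also underlies item~(i). Almost sure lower bounds for certain predictable learning rates appear in \cite{OPW}, and the value of feedback for averaging and batching under prescribed learning rates is studied in \cite{Averaging}. For source conditions and tuned schedules, including the exponent $r/(r+1)$, we refer to \cite{DieuleveutBach,FSL,YingPontil}. Finally, costs of adaptation are known in other models, such as stochastic convex optimization with unknown constants \cite{CarmonHinder}, residual-based early stopping \cite{BHR}, and continuum-armed bandits \cite{Hadiji}. In the last of these, a one-parameter family of optimal rate functions appears as well.

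The sections are arranged in the following way. Section~\ref{sec:alg} describes the class of schedulers and our particular scheduler. Section~\ref{sec:gauss} limits the effect of steering, and Section~\ref{sec:lower} deduces the lower bounds. Section~\ref{sec:upper} proves the convergence rates of our scheduler. Section~\ref{sec:main} combines the two sides.

\section{Algorithmic descriptions}\label{sec:alg}

Subsection~\ref{sub:class} specifies the methods to which the lower bounds apply, and Subsection~\ref{sub:doubling} specifies the method that we analyze from above. For $a\in[0,1]$, $q\ge0$, and $r\in(0,\infty)$ we write
\begin{gather}
F_{a,q}(r)=\min\Bigl\{a,\ \max\Bigl\{(1-a)r,\ \min\{1,q\}\frac r{r+1}\Bigr\}\Bigr\},\label{eq:F}\\
q_-(a)=\frac{1+b+\max\{\kappa,2-2a\}}2,\qquad
q_+(a)=\max\Bigl\{q_-(a),\ \frac b2+\kappa+1-a\Bigr\}.\label{eq:q}
\end{gather}
Since $\min\{a,(1-a)r\}\le\frac r{r+1}$, we always have $F_{a,q}(r)\le\min\{a,\frac r{r+1}\}$.

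\subsection{Loss-based schedulers}\label{sub:class}

\begin{framework}[Description of a $(b,\kappa)$-scheduler]\label{fw:scheduler}
Let $b\in[0,\infty)$, $\kappa\in[0,1]$, and $M,S\in\N$. A fresh sample is a copy of $(X,Z)$ which is independent of everything drawn before. A \emph{step} from $\theta$ with rate $\eta\in[0,\infty)$ draws $M$ fresh samples $(X_m,Z_m)$, reports the training losses $\ell(\theta,X_m,Z_m)$, and creates the point
\begin{equation}
\theta-\frac\eta M\sum_{m=1}^M(\nabla_\theta\ell)(\theta,X_m,Z_m).
\end{equation}
Let $\Theta_0=0$ and $\gamma_0=0$. Round $n\in\N$ consists of the following operations.
\begin{enumerate}
\item There are $S$ \emph{trial steps}. Each has a rate in $[0,S(1+\gamma_{n-1})]$ and starts from $\Theta_{n-1}$ or from a point created by an earlier trial step of this round. We say that $\Theta_{n-1}$ and the points so created have \emph{base} $n-1$.
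\item Afterwards, the \emph{main step} from $\Theta_{n-1}$ with a rate $\gamma_n\in[0,\infty)$ creates $\Theta_n$.
\item Each of these $S+1$ steps is preceded by $\lfloor Sn^b\rfloor$ \emph{tests}. A test selects between $1$ and $S$ existing points with bases at least $n-1-Sn^\kappa$, then draws one fresh sample, and reports its loss at each selected point.
\end{enumerate}
All rates, starting points, and selections are measurable functions of the dimension $d$, of the losses reported so far, and of a random seed which is independent of the samples. Points are specified by their position in the order of creation; their coordinates are not reported. Such a rule, with any $S\in\N$, is called a $(b,\kappa)$-scheduler. We write $t_n=\sum_{k=1}^n\gamma_k$.
\end{framework}

\begin{remark}[Methods that are covered]
A scheduler may ignore any of its trial steps and tests. The rule in \cite[Theorem~1.1]{DJR} evaluates a fixed number of fresh samples at two successive iterates, so it is a $(0,0)$-scheduler. The same holds for \cite[Algorithms~1 and~2]{DJR} with any fixed grid, trial length, test set size, and tolerance. Deterministic schedules are covered as well. So are reduce-on-plateau rules with arbitrary patience which monitor the training loss or the loss on fresh batches of bounded size.
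\end{remark}

\subsection{A scheduler that doubles the learning rate after progress}\label{sub:doubling}

The next method needs no trial steps. It starts each epoch from a small learning rate and doubles it for as long as the loss decreases measurably.

\begin{framework}[Description of the doubling scheduler]\label{fw:doubling}
Let $b\in[0,\infty)$, $\kappa\in[0,1]$, $a\in(0,1]$, $q=\min\{1,q_-(a)\}$, and $\varphi(N)=\exp(\sqrt{\ln N})$. For $j=0,1,2,\dots$ let $N=2^j$, $J=\lceil N^b\rceil$, $s=2^{\lfloor\kappa j\rfloor}$, and carry out \emph{epoch} $j$ as follows.
\begin{enumerate}[label=\arabic*.]
\item Set $\gamma=\min\{1,\varphi(N)N^{-a}\}$.
\item Run a \emph{stage}, that is, $3N$ main steps with rate $\gamma$. Denote its iterates by $\theta_0,\dots,\theta_{3N}$ and compute the statistic $\widehat\Delta$ defined below.
\item If $\widehat\Delta>\varphi(N)\gamma N^{1-q}$ and $\gamma\le\frac12$, replace $\gamma$ by $2\gamma$ and return to 2. Otherwise the epoch ends.
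\end{enumerate}
If $\kappa\le2-2a$, let $\widehat L_k$ be the mean loss of $J$ fresh samples at $\theta_k$, and set
\begin{equation}\label{eq:unpaired}
\widehat\Delta=\frac1N\sum_{k=N+1}^{2N}\bigl(\widehat L_k-\widehat L_{k+N}\bigr).
\end{equation}
If $\kappa>2-2a$, let $\widehat\Delta_k$ be the mean of $\ell(\theta_k,X,Z)-\ell(\theta_{k+s},X,Z)$ over $sJ$ fresh samples, and set
\begin{equation}\label{eq:paired}
\widehat\Delta=\sum_{k\in\{N,N+s,\dots,2N-s\}}\widehat\Delta_k .
\end{equation}
The \emph{deterministic version} omits all tests and ends every epoch after one stage.
\end{framework}

Epoch $j$ has between $1$ and $j+1$ stages. Hence, if the $n$-th main step belongs to epoch $j$, then
\begin{equation}\label{eq:epochtime}
2^j\le n\le6(j+1)2^j .
\end{equation}
The samples for $\widehat L_k$ are drawn in the round after the creation of $\theta_k$. Those for $\widehat\Delta_k$ are drawn, $J$ at a time, in the $s$ rounds after the creation of $\theta_{k+s}$. By \eqref{eq:epochtime} the doubling scheduler is therefore a $(b,\kappa)$-scheduler with $S=2$.

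\section{Analysis of Gaussian SGD with predictable learning rates}\label{sec:gauss}

The aim of this section is Lemma~\ref{lem:regular}. It states that, for isotropic Gaussian data in high dimension, the noise accumulated over any stretch of steps has nearly the size it would have for deterministic rates. Moreover, this noise is not nearly parallel to the noise of earlier stretches.

\subsection{Bounds for nominal variances}

For deterministic rates, the numbers $v_i$ in the next lemma are the variances of the iterates. We will apply the lemma pathwise to random rates.

\begin{lemma}[Nominal variances]\label{lem:variance}
Let $j\in\N$, $\eta_1,\dots,\eta_j\in[0,\infty)$, $\pi=\prod_{i=1}^j(1-\eta_i)$, and $\tau=\sum_{i=1}^j\eta_i$. Let $v_0=0$ and $v_i=(1-\eta_i)^2v_{i-1}+\eta_i^2$. Then
\begin{enumerate}
\item $|1-\pi|\le\sqrt{jv_j}$,
\item $\min\{1,\tau\}\le2\sqrt{jv_j}$, and
\item $\tau\le12\sum_{i=1}^jv_i+\ln j+11$.
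\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The $j$ numbers $\eta_i\prod_{l>i}(1-\eta_l)$ have the sum $1-\pi$, and their squares have the sum $v_j$. Item~(i) is thus the Cauchy--Schwarz inequality.

If all $\eta_i\le1$, then $1-\pi\ge1-e^{-\tau}\ge\frac12\min\{1,\tau\}$, and item~(ii) follows from item~(i). Otherwise $v_i>1$ for some $i$. The identity $\min_{\eta\in\R}[(1-\eta)^2v+\eta^2]=v/(1+v)$ gives $1/v_l\le1/v_{l-1}+1$ for all $l>i$. Hence $1/v_j\le j$, which proves item~(ii) in this case too.

For item~(iii) let $u_i=v_i+1/j$. If $\eta_i\le\frac12$, then $u_i\ge(1-\eta_i)^2u_{i-1}+\eta_i^2$, and the inequality $1-x\le-\ln x$ yields
\[
\frac{\eta_i^2}{u_i}\le1-\frac{(1-\eta_i)^2u_{i-1}}{u_i}\le\ln\frac{u_i}{u_{i-1}}+4\eta_i .
\]
Together with $5\eta_i\le\eta_i^2/u_i+\frac{25}4u_i$ this gives $\eta_i\le\ln(u_i/u_{i-1})+7u_i$. If $\eta_i>\frac12$, then $u_i\ge\eta_i^2>\frac14$. Hence $\eta_i\le2u_i$ and $\ln(u_i/u_{i-1})\ge1-u_{i-1}/u_i\ge-4u_{i-1}$. In both cases
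\[
\eta_i\le\ln(u_i/u_{i-1})+7u_i+4u_{i-1}.
\]
Summing over $i$ and using $\ln(u_j/u_0)=\ln(1+jv_j)\le\ln j+v_j$ proves item~(iii).
\end{proof}

\subsection{Moment bounds for controlled Ornstein--Uhlenbeck recursions}

\begin{lemma}[Positive and negative moments]\label{lem:OU}
Let $p\ge2$ and $D\in\N$ satisfy $D>p+2$. Let $(\mathbb F_i)_{i\in\N_0}$ be a filtration. For $i\in\N$ let $\alpha_i\in[-1,1]$ be $\mathbb F_{i-1}$-measurable, and let $\Gamma_i$ be an $\mathbb F_i$-measurable standard normal vector in $\R^D$ which is independent of $\mathbb F_{i-1}$. Assume $\alpha_1=0$, $\zeta_0=0$, and
\begin{equation}\label{eq:zeta}
\zeta_i=\alpha_i\zeta_{i-1}+(1-\alpha_i^2)^{1/2}\,\Gamma_i .
\end{equation}
Then $\E[\norm{\zeta_j}^p+\norm{\zeta_j}^{-p}]\le Cj$ for all $j\in\N$, where $C$ depends only on $p$ and $D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:OU}]
Let $f(x)=\norm x^p+\norm x^{-p}$, and let $\mathcal L$ be the generator of the diffusion $\mathrm dO_t=-O_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ in $\R^D$, where $B$ is a Brownian motion. For $x\ne0$ we have
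\[
(f+\mathcal Lf)(x)=-(p-1)\norm x^p+p(p+D-2)\norm x^{p-2}+(p+1)\norm x^{-p}-p(D-2-p)\norm x^{-p-2}.
\]
The leading terms at infinity and at zero are negative, so this function is bounded above by some $C\in(0,\infty)$. Started at $x\neq0$, the diffusion never hits $0$. It\^o's formula for $e^tf(O_t)$, localization on annuli, and Fatou's lemma give $\E[f(O_t)]\le f(x)+C$. The law of $O_t$ is that of $e^{-t}x+(1-e^{-2t})^{1/2}\Gamma_1$, the function $f$ is even, and $\E[f(\Gamma_1)]<\infty$. After enlarging $C$ we thus obtain
\[
\E\bigl[f\bigl(\alpha x+(1-\alpha^2)^{1/2}\Gamma_1\bigr)\bigr]\le f(x)+C
\qquad\text{for all }\alpha\in[-1,1],\ x\ne0,
\]
and $\E[f(\zeta_1)]\le C$. Conditioning on $\mathbb F_{i-1}$ and induction finish the proof.
\end{proof}

\subsection{Regularity of the noise for a family of hard problems}

\begin{framework}[Hard problems]\label{fw:hard}
Fix a scheduler as in Framework~\ref{fw:scheduler}, $r\in(0,\infty)$, and $\delta\in(0,1)$. Let
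\[
K=S^2+S,\qquad p=\frac{2K+3}\delta,\qquad D=\lceil p\rceil+K+3,\qquad \sigma=\frac1{2\sqrt{D+1}},\qquad\sigma_M=\frac\sigma{\sqrt M}.
\]
Let $G=(G',G'')\in\R^D\times\R$ be standard normal. For $\mu\in(0,1]$ we consider the following two problems in dimension $D+1$:
\begin{align*}
\text{problem }\iso\colon&\quad A=I,&&X=(\sigma G',0),&&Z=\sigma G'',\\
\text{problem }\mu\colon&\quad A=\operatorname{diag}(1,\dots,1,\mu),&&X=(\sigma G',\tfrac12\mu^{(r-1)/2}),&&Z=\sigma G''.
\end{align*}
We write $\P_\iso$ and $\P_\mu$ for probabilities in the respective runs of the scheduler, and $U(\theta)\in\R^D$ for the first $D$ coordinates of a point $\theta$. Constants $C$ may depend on $S,M,r,\delta$, but not on $n$ or $\mu$.
\end{framework}

For these problems the left-hand side of \eqref{eq:source} is at most $e^{1/4}(1-2\sigma^2)^{-(D+1)/2}\le e^{3/4}<3$. Hence problem $\iso$ belongs to $\cQ_\infty$ and problem $\mu$ belongs to $\cQ_r$. In both problems a step with rate $\eta$ maps $U$ to $(1-\eta)U+\eta\sigma_M\Gamma$, where $\Gamma$ is standard normal and independent of the past.

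A \emph{piece} is either a single trial step or a nonempty block of consecutive main steps. Consider a piece $e$ with rates $\eta_1,\dots,\eta_j$ and normal vectors $\Gamma_1,\dots,\Gamma_j$. Let $\pi_e$, $\tau_e$, and $v_e=v_j$ be as in Lemma~\ref{lem:variance}. Define $\zeta_e=\zeta_j$ by \eqref{eq:zeta}, with $\alpha_i=(1-\eta_i)(v_{i-1}/v_i)^{1/2}$ if $v_i>0$ and $\alpha_i=0$ otherwise. Then $\sqrt{v_i}\,\zeta_i=(1-\eta_i)\sqrt{v_{i-1}}\,\zeta_{i-1}+\eta_i\Gamma_i$. If $e$ leads from $\theta$ to $\theta'$, we therefore have
\begin{equation}\label{eq:piece}
U(\theta')=\pi_eU(\theta)+\sigma_M\sqrt{v_e}\,\zeta_e .
\end{equation}
We call a list $(k;e_1,\dots,e_i)$ with $1\le i\le K$ \emph{admissible} if $e_1$ begins after the creation of $\Theta_k$ and every further piece begins after the preceding one has ended. The order of the steps is fixed, so the set of admissible lists is deterministic.

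\begin{lemma}[Regularity of the noise]\label{lem:regular}
Assume Framework~\ref{fw:hard}. Let $\Omega_n$ be the event that all admissible lists $(k;e_1,\dots,e_i)$ within the first $n$ rounds satisfy
\begin{equation}\label{eq:regular}
\norm{\zeta_{e_i}}\le n^\delta\qquad\text{and}\qquad
\operatorname{dist}\bigl(\zeta_{e_i},\operatorname{span}\{U(\Theta_k),\zeta_{e_1},\dots,\zeta_{e_{i-1}}\}\bigr)\ge n^{-\delta}.
\end{equation}
In both problems $\Omega_n$ has probability at least $1-C/n$, and on $\Omega_n$ we have
\begin{equation}\label{eq:floor}
t_n\le Cn^{2\delta}\sum_{k=1}^n\cE(\Theta_k)+\ln n+11 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix a list. The span in \eqref{eq:regular} has dimension at most $K$ and is determined before $e_i$ begins. Choose measurably $D-K>p+2$ orthonormal vectors orthogonal to it. In these coordinates the recursion for $\zeta_{e_i}$ is of the form \eqref{eq:zeta} in dimension $D-K$. Here $\mathbb F_{l-1}$ is generated by the seed and all samples drawn before the $l$-th step of $e_i$. Lemma~\ref{lem:OU}, applied in the dimensions $D$ and $D-K$, and the Markov inequality show that \eqref{eq:regular} fails with probability at most $Cn^{1-p\delta}$. There are at most $(S+1)n^2$ pieces, and hence at most $Cn^{2K+1}$ lists. Since $p\delta=2K+3$, the union bound gives the first claim.

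Next let $e$ be the block of the first $k\le n$ main steps. As $\Theta_0=0$, \eqref{eq:piece} and \eqref{eq:regular} give $\cE(\Theta_k)\ge\frac12\norm{U(\Theta_k)}^2\ge\frac12\sigma_M^2n^{-2\delta}v_e$ on $\Omega_n$. Summing over $k$ and applying item~(iii) of Lemma~\ref{lem:variance} to $\gamma_1,\dots,\gamma_n$ proves \eqref{eq:floor}.
\end{proof}

\section{Lower bounds for loss-based schedulers}\label{sec:lower}

We first show in Proposition~\ref{prop:hide} that a scheduler whose learning rates have a small sum on problem $\iso$ behaves in the same way on problem $\mu$, provided that $\mu$ is small. Proposition~\ref{prop:lower} then turns this into bounds for the exponents.

\subsection{Hiding a direction of small curvature}

\begin{prop}[Indistinguishability]\label{prop:hide}
Assume Framework~\ref{fw:hard}. There is $C$ such that for all $n\in\N$, $T\ge1$, and $\mu\in(0,\frac1{4ST}]$ we have
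\begin{equation}\label{eq:hide}
\P_\mu(t_n\le T)\ge\P_\iso(t_n\le T)-\frac Cn-C\mu^{r+1}n^{2K\delta+b/2}\bigl(nT^2+n^{1+\kappa}+n^{2\kappa}T^2\bigr)^{1/2}.
\end{equation}
\end{prop}

In the proof, a shift of the scalar noise $G''$ absorbs the level of the additional loss. A shift of the vector noise $G'$ absorbs its variation among the points of one test. Lemma~\ref{lem:regular} ensures that the second shift is small.

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Let $G_1,G_2,\dots$ be the standard normal vectors behind the samples of the first $n$ rounds, in the order of their use. Their number is deterministic. Run the scheduler on problem $\iso$ with these vectors, and write $\P=\P_\iso$. Let $\varepsilon=\mu^r/8$. For every point $\theta$ of this run let
\begin{equation}\label{eq:h}
h(\theta)=\varepsilon\Bigl(\prod(1-\mu\eta)^2-1\Bigr),
\end{equation}
where the product runs over the rates $\eta$ of the steps that lead from $\Theta_0$ to $\theta$. The loss of a sample $G$ at $\theta$ is $\frac12\norm{U(\theta)}^2-\sigma\spro{U(\theta),G'}+\sigma G''$. In problem $\mu$, at the point with the same first $D$ coordinates and the same history of rates, the last coordinate adds exactly $h(\theta)$ to this loss.

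We call $\Delta=(\Delta',\Delta'')\in\R^D\times\R$ a \emph{compensating shift} for a sample if
\begin{equation}\label{eq:compensate}
-\sigma\spro{U(\theta),\Delta'}+\sigma\Delta''+h(\theta)=0
\end{equation}
for all points $\theta$ at which the sample is evaluated, and if in addition $\Delta'=0$ when the sample belongs to a step. These linear conditions are determined before the sample is drawn.

\emph{Step 1: bounds for $h$.} In Steps 1 and 2 we work on $\Omega_n\cap\{t_n\le T\}$. There every rate is at most $2ST\le1/\mu$. Hence a step with rate $\eta$ changes $h$ by at most $2\varepsilon\mu\eta$. The rates leading to any point sum to at most $T+2S^2T$, so
\begin{equation}\label{eq:hbound}
|h(\theta)|\le6S^2\varepsilon\mu T .
\end{equation}
A sample of a step from $\theta$ has the compensating shift $(0,-h(\theta)/\sigma)$, whose norm is at most $C\varepsilon\mu T$.

\emph{Step 2: shifts for the tests.} Consider a test in round $k\le n$. Let $s=\lceil Sn^\kappa\rceil$ and $\bar\gamma_k=\sum_{l=\max\{0,k-1-s\}}^{k-1}\gamma_l$, and let $k_0$ be the smallest base of a selected point. Collect the blocks of main steps between consecutive bases of selected points, and all trial steps that lead to selected points. In chronological order they form a list $(k_0;e_1,\dots,e_i)$ with $i\le K$, which is admissible unless it is empty. Each piece starts at $\Theta_{k_0}$ or at the end point of an earlier piece. Each selected point is $\Theta_{k_0}$ or the end point of a piece. Every piece has at most $s$ steps, and the sum $\tau$ of all their rates satisfies
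\begin{equation}\label{eq:tau}
\tau\le\bar\gamma_k+S^3(1+\bar\gamma_k).
\end{equation}

Write $\tilde h=h-h(\Theta_{k_0})$. For a piece $e$ of the list which leads from $\theta$ to $\theta'$ let
\[
y_e=\frac{\tilde h(\theta')-\pi_e\tilde h(\theta)}{\sigma_M\sqrt{v_e}} .
\]
If $v_e=0$, then all rates of $e$ vanish. In that case the numerator vanishes too and we put $y_e=0$. Since $|\tilde h(\theta)|\le2\varepsilon\mu\tau$ and $\tau_e\le\min\{1,\tau_e\}(1+\tau)$, items~(i) and~(ii) of Lemma~\ref{lem:variance} give
\[
|\tilde h(\theta')-\pi_e\tilde h(\theta)|\le2\varepsilon\mu\tau_e+2\varepsilon\mu\tau|1-\pi_e|\le6\varepsilon\mu(1+\tau)\sqrt{sv_e}.
\]
Thus $|y_e|\le y:=6\varepsilon\mu(1+\tau)\sqrt s/\sigma_M$.

Let $z_l$ be the component of $\zeta_{e_l}$ orthogonal to $U(\Theta_{k_0}),\zeta_{e_1},\dots,\zeta_{e_{l-1}}$. Define $\psi_0=0$ and
\[
\psi_l=\psi_{l-1}+\frac{y_{e_l}-\spro{\psi_{l-1},\zeta_{e_l}}}{\norm{z_l}^2}\,z_l\qquad(1\le l\le i).
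\]
By \eqref{eq:regular}, applied to the initial segments of the list, $\norm{\psi_l}\le3n^{2\delta}\max\{\norm{\psi_{l-1}},y\}$. The vector $\psi=\psi_i$ therefore satisfies
\[
\norm\psi\le(3n^{2\delta})^Ky,\qquad\spro{\psi,U(\Theta_{k_0})}=0,\qquad\spro{\psi,\zeta_{e_l}}=y_{e_l}\quad(1\le l\le i).
\]
Induction along the list and \eqref{eq:piece} show that $\spro{\psi,U(\theta)}=\tilde h(\theta)$ at $\Theta_{k_0}$ and at all end points of pieces. Hence $\Delta=(\psi,-h(\Theta_{k_0}))/\sigma$ is a compensating shift. By \eqref{eq:hbound} and \eqref{eq:tau},
\[
\norm\Delta^2\le C(\varepsilon\mu)^2n^{4K\delta}\bigl(T^2+s+s\bar\gamma_k^2\bigr).
\]
Every round uses at most $Cn^b$ samples, and $\sum_{k\le n}\bar\gamma_k^2\le T\sum_{k\le n}\bar\gamma_k\le(s+1)T^2$. Consequently, on $\Omega_n\cap\{t_n\le T\}$ all samples have compensating shifts whose squared norms sum to at most the deterministic number
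\begin{equation}\label{eq:budget}
c=C\mu^{2r+2}n^{4K\delta+b}\bigl(nT^2+n^{1+\kappa}+n^{2\kappa}T^2\bigr).
\end{equation}

\emph{Step 3: change of measure.} We may assume $c\le1$, since \eqref{eq:hide} is trivial otherwise. On the whole probability space let $\Delta_i$ be the compensating shift of minimal norm for the $i$-th sample, with the following exception. At the first index at which no such shift exists, or at which the sum of the squared norms would exceed $c$, we stop and set this and all later shifts equal to zero. The shifts are predictable and satisfy $\sum_i\norm{\Delta_i}^2\le c$. By Step 2 we do not stop on $\Omega_n\cap\{t_n\le T\}$.

Let $\mathbb Q$ be the probability measure with the density
\[
\mathcal Z=\exp\Bigl(-\sum_i\spro{\Delta_i,G_i}-\frac12\sum_i\norm{\Delta_i}^2\Bigr)
\]
with respect to $\P$. Under $\mathbb Q$ the seed keeps its law, and the conditional law of $G_i$ given the past is normal with mean $-\Delta_i$ and identity covariance. Thus the vectors $G_i+\Delta_i$ are independent, standard normal, and independent of the seed. Run the scheduler on problem $\mu$ with these vectors and the same seed. Under $\mathbb Q$ this second run has the law described by $\P_\mu$.

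If we do not stop, then \eqref{eq:compensate} and induction over the samples show that the two runs report the same losses, make the same decisions, and have the same first $D$ coordinates. Therefore
\[
\P_\mu(t_n\le T)\ge\mathbb Q(\Omega_n\cap\{t_n\le T\})\ge\P(t_n\le T)-\frac Cn-\E[|\mathcal Z-1|].
\]
Finally, $\mathcal Z^2$ is at most $e^c$ times the density associated with the shifts $2\Delta_i$, which has mean one. Hence $\E[|\mathcal Z-1|]\le(e^c-1)^{1/2}\le2\sqrt c$, and \eqref{eq:hide} follows.
\end{proof}

\subsection{Bounds for the convergence exponents}

\begin{prop}[Bounds for the exponents]\label{prop:lower}
Consider a $(b,\kappa)$-scheduler and let $r\in(0,\infty)$, $a\in[0,1]$.
\begin{enumerate}
\item We have $\rho(r)\le\min\{\rho(\infty),\frac r{r+1}\}$.
\item If $\rho(\infty)\ge a$, then $\rho(r)\le\max\{(1-a)r,\ q_+(a)\frac r{r+1}\}$.
\item If $\rho(\infty)\ge a$ and the learning rates are deterministic, then $\rho(r)\le(1-a)r$.
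\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Framework~\ref{fw:hard} with an arbitrarily small $\delta$. In problem $\mu$ the last coordinate contributes $\frac18\mu^r\prod_{l\le k}(1-\mu\gamma_l)^2$ to $\cE(\Theta_k)$. If $\mu t_n\le\frac14$, then $\prod_{l\le k}(1-\mu\gamma_l)\ge1-\mu t_k\ge\frac34$ for $k\le n$. Hence
\begin{equation}\label{eq:slow}
\cE(\Theta_k)\ge\mu^r/16\quad\text{for all }k\le n\qquad\text{on }\{t_n\le1/(4\mu)\}.
\end{equation}

The inclusion $\cQ_\infty\subseteq\cQ_r$ gives $\rho(r)\le\rho(\infty)$. Next take $\mu=n^{-1/(r+1)}$. We apply \eqref{eq:slow} if $t_n\le1/(4\mu)$ and \eqref{eq:floor} otherwise. For large $n$ this gives $\sum_{k\le n}\cE(\Theta_k)\ge C^{-1}n^{1/(r+1)-2\delta}$ on $\Omega_n$, an event of probability at least $\frac12$. On the other hand, if $\frac r{r+1}<p'<\min\{1,\rho(r)\}$, then the expectation of this sum is $O(n^{1-p'})$ uniformly on $\cQ_r$. For small $\delta$ this is a contradiction, which proves item~(i).

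Now assume $\rho(\infty)\ge a$. In problem $\iso$ we then have $\sum_{k\le n}\E[\cE(\Theta_k)]=O(n^{1-a+\delta})$. Let $T=n^{1-a+5\delta}$. The Markov inequality and Lemma~\ref{lem:regular} yield
\begin{equation}\label{eq:clock}
\lim_{n\to\infty}\P_\iso(t_n\le T)=1 .
\end{equation}
Let $\mu=n^{-m}$, where
\[
m>\max\Bigl\{1-a+5\delta,\ \frac{q_+(a)+(2K+5)\delta}{r+1}\Bigr\}.
\]
Then $4ST\mu\le1$ for large $n$. By \eqref{eq:q}, the last term in \eqref{eq:hide} is at most $Cn^{-m(r+1)+q_+(a)+(2K+5)\delta}$, which tends to zero. Proposition~\ref{prop:hide} thus gives $\P_\mu(t_n\le T)\to1$. By \eqref{eq:slow} we have $\E[\cE(\Theta_n)]\ge n^{-rm}/32$ in problem $\mu$ for all large $n$, so $\rho(r)\le rm$. As $K$ does not depend on $\delta$, letting $\delta\to0$ proves item~(ii).

For deterministic rates, \eqref{eq:clock} means that $t_n\le T$ for large $n$. Then \eqref{eq:slow} applies for every $m>1-a+5\delta$, which proves item~(iii).
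\end{proof}

\section{Convergence analysis of the doubling scheduler}\label{sec:upper}

The goal of this section is Proposition~\ref{prop:upper}. Its proof rests on two properties of a stage. A positive test is possible only if the learning rate is at most of the tuned order. A negative test certifies that the gradient of the noiseless trajectory is small, and the source condition turns this into a bound for the risk.

In this section we fix $r\in(0,\infty)$ and a problem in $\cQ_r$. Constants do not depend on the problem or its dimension. Let $Y=A^{(1-r)/2}X$, and let $\xi_n$ be the mean of $Y-\E[Y]$ over the mini-batch of the $n$-th main step. Condition~\eqref{eq:source} implies that $\norm{\E[Y]}\le2$ and that $\norm{Y-\E[Y]}$, $|Z-\E[Z]|$, and $\norm{\xi_n}$ have $L^p$-norms at most $C\sqrt p$ for all $p\ge2$. The vectors $w_n=A^{(1-r)/2}(\Theta_n-\vartheta)$ and $u_n=A^{r/2}w_n$ satisfy
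\begin{equation}\label{eq:w}
w_0=-\E[Y],\qquad w_n=(I-\gamma_nA)w_{n-1}+\gamma_nA\xi_n,\qquad\cE(\Theta_n)=\tfrac12\norm{u_n}^2 .
\end{equation}

\subsection{A priori bounds}

The iterates inherit the source condition up to a logarithm, however the rates in $[0,1]$ are chosen.

\begin{lemma}[A priori bound]\label{lem:apriori}
Assume the recursion in \eqref{eq:w} with an arbitrary initial value and with $\gamma_1,\dots,\gamma_n\in[0,1]$. Then the numbers $c_k=\gamma_k/(1+t_n-t_k)$ satisfy
\[
\norm{w_n}\le\norm{w_0}+\sum_{k=1}^nc_k\norm{\xi_k}\qquad\text{and}\qquad\sum_{k=1}^nc_k\le2\ln(1+n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
The coefficient of $\xi_k$ in $w_n$ is $\gamma_kA\prod_{l=k+1}^n(I-\gamma_lA)$. Its norm is at most $\gamma_k\sup_{x\in[0,1]}xe^{-x(t_n-t_k)}\le c_k$. Furthermore, $c_k\le2\gamma_k/(1+t_n-t_{k-1})\le2\int_{t_{k-1}}^{t_k}(1+t_n-t)^{-1}\,\mathrm dt$. Summation over $k$ and $t_n\le n$ give the second claim.
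\end{proof}

\subsection{Analysis of a single stage}

Consider a stage of Framework~\ref{fw:doubling} with parameters $N$ and $\gamma\in[N^{-a},1]$. Within this subsection we count time from the start of the stage and condition on everything drawn up to the moment at which its rate is fixed. The noiseless trajectory, its risk, and its squared gradient norm are
\[
\beta_k=(I-\gamma A)^ku_0,\qquad B_k=\tfrac12\norm{\beta_k}^2,\qquad g_k=\spro{\beta_k,A\beta_k}.
\]
The sequences $(B_k)$ and $(g_k)$ are non-increasing. Let $R=1+\norm{w_0}$. We have
\begin{equation}\label{eq:bias}
B_N\le C_rR^2(\gamma N)^{-r}\qquad\text{and}\qquad B_k\le R^2g_k^{r/(r+1)},
\end{equation}
where $C_r$ depends only on $r$. The first bound follows by maximizing $x^re^{-2\gamma Nx}$ over $x\ge0$. For the second, let $x_i$ be the eigenvalues of $A$ and let $y_i$ be the corresponding coordinates of $(I-\gamma A)^kw_0$. Then use the H\"older inequality $\sum x_i^ry_i^2\le(\sum x_i^{r+1}y_i^2)^{r/(r+1)}(\sum y_i^2)^{1/(r+1)}$.

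\begin{lemma}[One stage]\label{lem:stage}
There is $C\ge1$ such that, with $\lambda=CR^2(1+\ln N)^C$, the following statements hold together with conditional probability at least $1-N^{-9}$:
\begin{enumerate}
\item $\norm{u_k-\beta_k}^2\le\lambda\gamma$ for all $k\le3N$, and
\item $\frac18\gamma Ng_{3N}-\lambda\gamma N^{1-q}\le\widehat\Delta\le2B_N+\lambda\gamma N^{1-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
For a random vector $V$ and a number $y\ge0$ we write $V\prec y$ if $\norm V_{L^p}\le C(p(1+\ln N))^Cy$ for all $p\ge2$. By the H\"older inequality such bounds can be multiplied. Burkholder's inequality \cite{Burkholder} states that martingale differences $d_i$ in a Hilbert space satisfy $\norm{\sum d_i}_{L^p}\le(p-1)\norm{(\sum\norm{d_i}^2)^{1/2}}_{L^p}$ for $p\ge2$. With the Minkowski inequality it gives the rule
\begin{equation}\label{eq:rule}
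d_i\prec y_i\text{ uniformly in }i\qquad\Longrightarrow\qquad\textstyle\sum d_i\prec(\sum y_i^2)^{1/2}.
\end{equation}
The Markov inequality with $p=10(1+\ln N)$ turns $V\prec y$ into the bound $\norm V\le C(1+\ln N)^Cy$ outside an event of probability $(eN)^{-10}$. We will do this for at most $3N+1$ variables, so the total exceptional probability is at most $N^{-9}$.

\emph{Step 1: noise in the iterates.} By \eqref{eq:w} we have $u_k=\beta_k+A^{1/2}W_k$ with
\[
W_k=\gamma\sum_{i=0}^{k-1}(I-\gamma A)^iA^{(r+1)/2}\xi_{k-i}.
\]
For $x\in[0,1]$ we have $\gamma x(1-\gamma x)^i\le\frac1{i+1}$. The squared norm of the $i$-th coefficient is therefore at most $\gamma/(i+1)$. In $W_{k+s}-W_k$ the $s$ newest variables have coefficients of norm at most $\gamma$. The coefficient of $\xi_{k-i}$ has squared norm at most
\[
\gamma^2\sup_{x\in[0,1]}\bigl(1-(1-\gamma x)^s\bigr)^2(1-\gamma x)^{2i}\le\gamma^2\sup_{x\in[0,1]}s\gamma x(1-\gamma x)^i\le\frac{\gamma^2s}{i+1}.
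\]
Rule~\eqref{eq:rule} gives
\begin{equation}\label{eq:W}
W_k\prec\sqrt\gamma\qquad\text{and}\qquad W_{k+s}-W_k\prec\gamma\sqrt s .
\end{equation}
Outside the exceptional events, $\omega=\max_{k\le3N}\norm{W_k}$ thus satisfies $\omega^2\le C(1+\ln N)^C\gamma$. This proves item~(i).

\emph{Step 2: the decrease of the objective function.} For $N\le k\le2N$ let $H_k=B_k-B_{k+N}$. For $x\in[0,1]$ we have $1-(1-\gamma x)^2\ge\gamma x$, and hence $B_l-B_{l+1}\ge\frac12\gamma g_l$. As $\gamma N\ge1$, we also have $1-(1-\gamma x)^{2N}\ge1-e^{-2x}\ge x/2$. Therefore
\begin{equation}\label{eq:H}
\max\bigl\{\tfrac12\gamma Ng_{3N},\ \tfrac14g_k\bigr\}\le H_k\le B_N .
\end{equation}
Expanding the square in \eqref{eq:w} gives $|\cE(\theta_l)-B_l|\le\omega\sqrt{g_l}+\frac12\omega^2$ for all $l\le 3N$. Hence
\begin{equation}\label{eq:true}
|L(\theta_k)-L(\theta_{k+N})-H_k|\le2\omega\sqrt{g_k}+\omega^2\le\tfrac18g_k+9\omega^2\le\tfrac12H_k+9\omega^2 .
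\end{equation}

\emph{Step 3: noise in the tests.} Let $V$ be the difference between $\widehat\Delta$ and the same expression with all losses replaced by the values of $L$. It is a martingale sum with one increment per test sample, and
\[
\ell(\theta_k,X,Z)-L(\theta_k)=-\spro{A^{r/2}u_k+A^r\E[Y],\,Y-\E[Y]}+Z-\E[Z].
\]

Consider first \eqref{eq:unpaired}. Lemma~\ref{lem:apriori} gives $u_k\prec R$, so each of the $2NJ$ increments is $\prec R/(NJ)$. In this case $q\le\frac{1+b}2+1-a$. Since $\gamma\ge N^{-a}$, rule~\eqref{eq:rule} yields
\[
V\prec RN^{-(1+b)/2}\le R\gamma N^{1-q}.
\]
Let $H$ be the mean of $H_{N+1},\dots,H_{2N}$ in this case.

Now consider \eqref{eq:paired} and let $H=H_N$. The values of $L$ telescope to $L(\theta_N)-L(\theta_{2N})$. The variable $Z$ cancels in each difference. By \eqref{eq:W}, each of the $sJ$ increments belonging to $\widehat\Delta_k$ is $\prec(\norm{\beta_{k+s}-\beta_k}+\gamma\sqrt s)/(sJ)$. For $y=(1-\gamma x)^s$ with $x\in[0,1]$ we have $(1-y)^2\le\gamma s(1-y^2)$. Hence $\norm{\beta_{k+s}-\beta_k}^2\le2\gamma s(B_k-B_{k+s})$. In this case $q\le\frac{1+b+\kappa}2$. Since $sJ\ge\frac12N^{\kappa+b}$, rule~\eqref{eq:rule} yields
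\[
V\prec\Bigl(\gamma H+\frac{\gamma^2N}{sJ}\Bigr)^{1/2}\le\sqrt{\gamma H}+2\gamma N^{1-q}.
\]

We have $z\sqrt{\gamma H}\le\frac14H+z^2\gamma$ for all $z\ge0$, and $\gamma\le\gamma N^{1-q}$. Together with \eqref{eq:true}, both cases therefore give
\[
|\widehat\Delta-H|\le\tfrac34H+\lambda\gamma N^{1-q}
\]
outside the exceptional events, if the constant in $\lambda$ is large enough. Item~(ii) now follows from \eqref{eq:H}.
\end{proof}

\subsection{Convergence rates}

\begin{prop}[Rates of the doubling scheduler]\label{prop:upper}
The scheduler of Framework~\ref{fw:doubling} satisfies $\rho(\infty)\ge a$ and $\rho(r)\ge F_{a,q_-(a)}(r)$ for all $r\in(0,\infty)$. Its deterministic version satisfies $\rho(r)\ge\min\{a,(1-a)r\}$ for all $r\in(0,\infty)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $F=F_{a,q}(r)=F_{a,q_-(a)}(r)>0$. We write $x\lesssim y$ if $x\le n^{o(1)}y$ with a deterministic factor that is uniform on $\cQ_r$. Lemma~\ref{lem:apriori} and $\E[\max_{k\le n}\norm{\xi_k}^4]\le Cn$ give for all $n\in\N$ that
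\begin{equation}\label{eq:crude}
\norm{\cE(\Theta_n)}_{L^2}\le C(1+\ln n)^2\sqrt n .
\end{equation}
In particular it suffices to treat large $n$.

By \eqref{eq:epochtime}, the epoch of the $n$-th main step and the preceding epoch have parameters $N\in[n/(C\ln n),n]$. The epochs with $N$ in this range contain $O((\ln n)^2)$ stages. Let $\mathcal A_n$ be the event that all these stages satisfy the conclusions of Lemma~\ref{lem:stage} and that $\max_{k\le n}\norm{\xi_k}\le\ln n$. For large $n$ its complement has probability at most $n^{-4}$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality the complement contributes $O(1/n)$ to $\E[\cE(\Theta_n)]$. It remains to bound $\cE(\Theta_n)$ on $\mathcal A_n$.

Consider the stages of the two epochs which begin before time $n$. By Lemma~\ref{lem:apriori}, their values of $R$ and $\lambda$ are bounded by a fixed power of $\ln n$. Hence $\varphi(N)\ge2\lambda$ for large $n$. If such a stage has $\widehat\Delta>\varphi(N)\gamma N^{1-q}$, then Lemma~\ref{lem:stage} and \eqref{eq:bias} give
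\begin{equation}\label{eq:positive}
\gamma\le2B_N\lesssim(\gamma N)^{-r},
\end{equation}
and so $\gamma\lesssim n^{-r/(r+1)}$. Every rate is either the initial rate of its epoch or twice a rate with a positive test. All rates of these stages therefore satisfy
\begin{equation}\label{eq:rates}
\gamma\lesssim n^{-a}+n^{-r/(r+1)}\lesssim n^{-F}.
\end{equation}

In particular, the rates are at most $\frac12$ for large $n$. The last stage of the preceding epoch thus has $\widehat\Delta\le\varphi(N)\gamma N^{1-q}$. For this stage Lemma~\ref{lem:stage} gives $g_{3N}\le16\varphi(N)N^{-q}$. The two bounds in \eqref{eq:bias} and $\gamma N\ge N^{1-a}$ show that
\begin{equation}\label{eq:end}
B_{3N}\lesssim\min\bigl\{n^{-(1-a)r},\ n^{-qr/(r+1)}\bigr\}\le n^{-F}.
\end{equation}
By \eqref{eq:rates} and item~(i) of Lemma~\ref{lem:stage}, the current epoch therefore starts with $\norm u\lesssim n^{-F/2}$. Within any stage we have $\norm{u_k}\le\norm{u_0}+\sqrt{\lambda\gamma}$, and the current epoch has $O(\ln n)$ stages. Hence $\cE(\Theta_n)\lesssim n^{-F}$ on $\mathcal A_n$, which proves $\rho(r)\ge F$.

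In the deterministic version all rates of the two epochs are $\lesssim n^{-a}$, and the first bound in \eqref{eq:end} holds without any test. The same argument gives the exponent $\min\{a,(1-a)r\}$.

Finally, let $A=I$ and apply the above with $r=1$. For large $n$ we have $\gamma N\ge\varphi(N)$, and hence $2B_N\le R^2e^{-2\varphi(N)}<1/N\le\gamma$ on $\mathcal A_n$. The first inequality in \eqref{eq:positive} is then impossible, so no doubling occurs in the stages under consideration. Their rates are $\lesssim n^{-a}$, and $B_{3N}\le1/N$. As before we obtain $\cE(\Theta_n)\lesssim n^{-a}$ on $\mathcal A_n$, which proves $\rho(\infty)\ge a$.
\end{proof}

\section{Characterization of the attainable convergence exponents}\label{sec:main}

We now put the results of Sections~\ref{sec:lower} and~\ref{sec:upper} together, using the notation \eqref{eq:F}--\eqref{eq:q}.

\begin{theorem}[Attainable exponents]\label{thm:main}
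Let $b\in[0,\infty)$, $\kappa\in[0,1]$, and $M\in\N$.
\begin{enumerate}
\item For every $(b,\kappa)$-scheduler the number $a=\max\{\frac12,\min\{1,\rho(\infty)\}\}$ satisfies $\rho(r)\le F_{a,q_+(a)}(r)$ for all $r\in(0,\infty)$.
\item For every $a\in[\frac12,1]$ there is a $(b,\kappa)$-scheduler with $\rho(\infty)\ge a$ and $\rho(r)\ge F_{a,q_-(a)}(r)$ for all $r\in(0,\infty)$.
\item If $a\in[\frac12,1]$ and $\kappa\le\max\{\frac12,2a-1\}$, then $q_+(a)=q_-(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho(\infty)<\frac12$, then Proposition~\ref{prop:lower} gives $\rho(r)\le\min\{\frac12,\frac r{r+1}\}$. This equals $F_{1/2,q_+(1/2)}(r)$ because $q_+(\frac12)\ge1$. If $\rho(\infty)\ge\frac12$, then $\rho(\infty)\ge a$, and Proposition~\ref{prop:lower} gives
\[
\rho(r)\le\min\Bigl\{a,\ \frac r{r+1},\ \max\Bigl\{(1-a)r,\ q_+(a)\frac r{r+1}\Bigr\}\Bigr\}\le F_{a,q_+(a)}(r).
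\]
This proves item~(i). Item~(ii) is contained in Proposition~\ref{prop:upper}. Item~(iii) amounts to the inequality $2\kappa+2-2a\le1+\max\{\kappa,2-2a\}$, which holds if $\kappa\le\frac12$ and also if $\kappa\le2a-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Item~(i) follows from Proposition~\ref{prop:lower} and from the deterministic part of Proposition~\ref{prop:upper} with $a=\frac r{r+1}$. Item~(ii) is the case $a=1$ of Theorem~\ref{thm:main}, since $q_+(1)=q_-(1)=\frac{1+b+\kappa}2$. If $\rho(r)=\frac r{r+1}$ for all $r$, then $\rho(\infty)\ge\sup_r\rho(r)=1$. Hence item~(iii) follows from item~(ii). Item~(iv) is Theorem~\ref{thm:main} for $\kappa\le\frac12$.
\end{proof}

Our last result measures how much loss feedback with bounded budgets gains over no feedback at all.

\begin{cor}[Smallest uniform loss of exponent]\label{cor:price}
The minimum of
\begin{equation}\label{eq:price}
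\sup_{r\in(0,\infty)}\Bigl(\frac r{r+1}-\rho(r)\Bigr)
\end{equation}
is $\frac14$ over all deterministic schedules and $\frac{\sqrt2-1}2$ over all $(0,0)$-schedulers.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Write $m=1-a$. A deterministic schedule with $\rho(\infty)\le0$ has a value of at least $1$ in \eqref{eq:price}. For the other deterministic schedules, Propositions~\ref{prop:lower} and~\ref{prop:upper} reduce the problem to the functions $\min\{1-m,mr\}$ with $m\in[0,1)$. For such a function \eqref{eq:price} equals $\max\{m,(1-\sqrt m)^2\}$. The minimum is $\frac14$, attained at $m=\frac14$.

For $(0,0)$-schedulers, Theorem~\ref{thm:main} reduces the problem to the functions $F_{1-m,1/2+m}$ with $m\in[0,\frac12]$. Here \eqref{eq:price} is the larger of $m$ and
\[
\sup_{r>0}\ \min\Bigl\{\frac r{r+1}-mr,\ \Bigl(\frac12-m\Bigr)\frac r{r+1}\Bigr\}.
\]
For $m>0$ the two expressions agree at $r=\frac1{2m}$. The second is non-decreasing in $r$. The first is non-increasing for $r\ge\frac1{2m}$, because $4m\le(1+2m)^2$. The supremum is therefore $\frac1{1+2m}-\frac12$, and this value is correct for $m=0$ as well. The larger of $m$ and $\frac1{1+2m}-\frac12$ is smallest when the two agree, that is, when $(1+2m)^2=2$. This gives $m=\frac{\sqrt2-1}2$.
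\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BHR} G.~Blanchard, M.~Hoffmann, and M.~Rei\ss. Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 12, 2018.

\bibitem{Burkholder} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158:75--94, 1988.

\bibitem{CarmonHinder} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

\bibitem{CheeToulis} J.~Chee and P.~Toulis. Convergence diagnostics for stochastic gradient descent with constant step size. arXiv:1710.06382, 2017.

\bibitem{DGJ} S.~Dereich, R.~Graeber, and A.~Jentzen. Non-convergence of Adam and other adaptive stochastic gradient descent optimization methods for non-vanishing learning rates. arXiv:2407.08100, 2024.

\bibitem{DJR} S.~Dereich, A.~Jentzen, and A.~Riekert. Learning rate adaptive stochastic gradient descent optimization methods: numerical simulations for deep learning methods for partial differential equations and convergence analyses. arXiv:2406.14340, 2024.

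\bibitem{DieuleveutBach} A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44, 2016.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{Ge} R.~Ge, S.~M. Kakade, R.~Kidambi, and P.~Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019. arXiv:1904.12838.

\bibitem{Hadiji} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.

\bibitem{JvW} A.~Jentzen and P.~von Wurstemberger. Lower error bounds for the stochastic gradient descent optimization algorithm: sharp convergence rates for slowly and fast decaying learning rates. arXiv:1803.08600, 2018.

\bibitem{Kesten} H.~Kesten. Accelerated stochastic approximation. \emph{Ann. Math. Statist.} 29:41--59, 1958.

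\bibitem{KornowskiShamir} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem{FSL} B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797, 2026.

\bibitem{Averaging} \emph{Minimax limits of adaptive averaging and batching in SGD}. arXiv:2612.34814, 2026.

\bibitem{OPW} W.~Ou, A.~Paudice, and X.~Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

\bibitem{Pesme} S.~Pesme, A.~Dieuleveut, and N.~Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. \emph{ICML}, 2020. arXiv:2007.00534.

\bibitem{Pflug} G.~C. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA report, 1983.

\bibitem{PlakhovCruz} A.~Plakhov and P.~Cruz. A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434, 2005.

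\bibitem{AutoSGD} N.~Surjanovic, A.~Bouchard-C\^ot\'e, and T.~Campbell. AutoSGD: automatic learning rate selection for stochastic gradient descent. arXiv:2505.21651, 2025.

\bibitem{YingPontil} Y.~Ying and M.~Pontil. Online gradient descent learning algorithms. \emph{Found. Comput. Math.} 8, 2008.

\end{thebibliography}

\end{document}
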